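# Verification with a Fixed Bank: The Price of Linearity in Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must find a $k$-bit answer with $n$ exact verifications and as few binary source calls as possible. We ask how many extra calls it pays, under the worst prior, when its sources form a bank fixed in advance instead of being designed for that prior. For the best linear bank over $\mathbb F_2$, the zero-error price is, up to an additive constant,
$$\log^{(j)}k+\log\frac{n+1}{n-j+1},\qquad j=\min\{n,\log^*k\},$$
so each verification adds one iteration of the logarithm. The lower bound holds even when every parity is available, and $3k^3$ parities attain it. The price tends to zero exactly when $n/\log^*k\to\infty$. A nonlinear bank needs only one verification: $O(k^2)$ sources have constant price for every $n\ge1$, whereas $2^{\Omega(k)}$ sources are known to be necessary at $n=0$. These gains require interleaving. If all calls must precede the first verification, constant price needs $2^{\Omega(nk)}$ sources for $n+1\le2^{k/3}$.

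## 1 Introduction

A learner that may check only $n$ guesses must get most of what it knows from other tasks. Yueksel (2026) prices this transfer in two settings. In the first, the prior is arbitrary and the source tasks are designed for it. For unique answers, the expected number of binary calls is then a list rate–distortion function up to an additive constant. In the second, the sources are a given bank of linear forms and the prior is uniform. A rank formula then gives the optimal accuracy.

A bank of tasks, however, is built once and then serves learners with different priors. How many more calls does it need than designed sources would? Can it be linear? How many sources must it hold? Does it matter whether the learner interleaves calls and verifications?

Without a verifier the answers are known, and they are discouraging. A linear bank needs $k$ calls to determine a $k$-bit answer, however concentrated the prior is. Any bank that always comes within $r$ calls of the entropy holds at least $(r/e)2^{k/r}$ sources (Dagan et al., 2017). In both cases the expense lies in certifying a likely answer. A verifier can do the certifying, but only $n$ times, so the learner must decide how sure to be before each use.

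The table shows what this changes. The *price* of a bank is its worst-case excess over designed sources, in expected calls. We assume $n+1\le2^{k/3}$ in the table, and $\Lambda(k,n)$ is the expression in the abstract.

| | $n=0$ (known) | $n\ge1$, interleaved | $n\ge1$, all calls first |
|---|---|---|---|
| Least price of a linear bank | $k-1$ | $\Lambda(k,n)\pm O(1)$ | $\lceil k-\log(n+1)\rceil$ |
| Sources needed for constant price | $2^{\Theta(k)}$ | $O(k^2)$ | $2^{\Omega(nk)}$ |

**Contributions.**

- *Designed benchmark* (Section 2). The least expected number of calls with designed sources is given exactly by a Kraft inequality with right-hand side $n+1$. It is within one call of the information frontier (Proposition 1).
- *Linear banks* (Section 3). We determine the least price of a linear bank to an additive constant, for all $k$ and $n$ (Theorem 2). We also determine when it vanishes (Theorem 3).
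- *General banks and curricula* (Section 4). One verification shrinks the bank needed for constant price from exponential to quadratic size (Theorem 4). For a curriculum, which makes all its calls first, the required size grows exponentially in $n$ (Theorem 5).

The upper bounds use familiar tools, credited in Section 5: balanced questions, small-bias sets, incremental hashing and a recursion from equality protocols. The main new step is the converse. It uses one prior against all adaptive parity protocols, and it loses only one additive constant over all $n$ verifications.

## 2 Verification with a fixed bank

**Model.** We use the unique-answer, zero-error case of Yueksel's model. The world $\Theta\in\mathbb F_2^k$ has prior $q$ and is the only correct answer. A *verification* of $y$ returns $\mathbf 1\{\Theta=y\}$. A *source* is a map $\chi:\mathbb F_2^k\to\{\pm1\}$, and a *call* returns $\chi(\Theta)$. A *bank* $\mathcal B$ is a finite set of sources. It is *linear* if each source is a parity $(-1)^{v\cdot\theta}$.

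The learner knows $q$ and acts adaptively. In every world it must output $\Theta$ after at most $n$ verifications. Let $Q$ be its number of calls. A protocol is *source-first* if no call follows a verification. Logarithms are binary, and $\ell=n+1$ throughout.

Let $C_n(\mathcal B,q)$ be the least value of $\mathbb EQ$ with sources from $\mathcal B$. Let $C_n^\star(q)$ be the least value when every source is available, which is the designed case. The *price* of the bank is
$$\Delta_n(\mathcal B)=\sup_q\,\big[C_n(\mathcal B,q)-C_n^\star(q)\big].$$
Define $\Delta_n^{\rm sf}(\mathcal B)$ in the same way, with the protocol over $\mathcal B$ required to be source-first.

Randomized learners and randomized designed sources do not help, because their coins can be fixed. Once calls with predetermined replies are deleted, only finitely many deterministic protocols remain. The costs are therefore continuous in $q$, and restricting to full-support priors changes neither supremum.

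**Designed sources.** The least causal information needed for zero error is (Yueksel, 2026, Theorem 2 and Corollary 12)
$$\mathcal R_n(q)=\inf\Big\{\sum_\theta q_\theta\log\frac1{a_\theta}:\ 0<a_\theta\le1,\ \sum_\theta a_\theta\le n+1\Big\}.\tag{1}$$
Our proofs use (1) only as a definition.

**Proposition 1 (Designed benchmark).** *For every prior,*
$$C_n^\star(q)=\min\Big\{\sum_\theta q_\theta L_\theta:\ L_\theta\in\mathbb Z_{\ge0},\ \sum_\theta2^{-L_\theta}\le n+1\Big\}.\tag{2}$$
*Hence $\mathcal R_n(q)\le C_n^\star(q)\le\mathcal R_n(q)+1$.*

An interleaved protocol is in effect $n+1$ prefix codes read at once (Appendix A). Yueksel (2026, Theorem 4) obtains the additive constant $2$ with a source-first protocol and shows that no constant below $1$ is possible. With interleaving, the optimal constant is thus $1$.

## 3 Linear task banks

Write $\lambda_0=k$ and $\lambda_j=\log\lambda_{j-1}=\log^{(j)}k$. Let $k^*=\log^*k$ be the least $j$ with $\lambda_j\le1$. For $k\ge2$ put
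$$\Lambda(k,n)=\lambda_j+\log\frac{n+1}{n-j+1},\qquad j=\min\{n,k^*\}.\tag{3}$$

### 3.1 The price of linearity

**Theorem 2 (Price of linearity).** *There is an absolute constant $c$ such that the following hold for every $k\ge2$.*

1. *One linear bank $\mathcal B$ of at most $3k^3$ sources satisfies, for every $n$ and every full-support prior,*
$$C_n(\mathcal B,q)\le\mathcal R_n(q)+\Lambda(k,n)+48.$$
*In particular, $\Delta_n(\mathcal B)\le\Lambda(k,n)+48$.*
2. *Every linear bank $\mathcal B$ has $\Delta_n(\mathcal B)\ge\Lambda(k,n)-c$ for every $n$.*

Up to additive constants, the price is $k$ with no verification, $\log k$ with one and $\log\log k$ with two. It is $\log\log^*k$ at $n=k^*$, and it is bounded once $n\ge2k^*$. The second term of (3) is the value of the $j$ verifications that are spent on certifying and so cannot be used for guessing.

*Proof idea.* Suppose one verification is left and some candidate has posterior at least $1/2$. After $t$ further parities, a wrong candidate survives with probability about $2^{-t}$. A rejection then leaves the learner to read all $k$ bits. The overhead is about $t+2^{-t}k$, whose minimum is $\log k+O(1)$. With two verifications left, the same calculation applies with $\log k$ in place of $k$, and so on (Appendices B and C).

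For the converse, the prior mixes random sets of rapidly growing sizes. When the learner verifies a point of one set, its calls have confined $\Theta$ to an affine subspace. That subspace holds its share of every larger set, and all those worlds lose a verification. A telescoping sum over the number of verifications left gives (3) (Appendix D).

Part 2 also covers banks with nuisance coordinates independent of the answer. Revealing those coordinates for free turns every source into a parity of the answer, up to sign.

### 3.2 When the price vanishes

Theorem 2 leaves an additive constant. With slightly more verifications, a fixed linear bank matches designed sources under every prior, with no constant lost.

**Theorem 3 (Threshold at $\log^*k$).** *Let $k\to\infty$ and $n=n(k)$. There are linear banks $\mathcal B_k$ with $\Delta_n(\mathcal B_k)\to0$ if and only if $n/\log^*k\to\infty$. In that case $3k^5$ sources suffice.*

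*Proof idea.* Take nearly optimal lengths in (2), and let random parities replace the designed codewords. The number of wrong candidates concentrates, so a small reserve of verifications pays for the rare overflow. Conversely, a protocol close to (2) must finish about equally often at each of its verifications. The proof of Theorem 2 shows that a good linear protocol rarely reaches its last $k^*$ verifications (Appendix E).

## 4 General banks and curricula

A parity that agrees with a candidate also agrees with half of all answers. A nonlinear source can agree with far fewer, and this removes the iterated logarithm.

**Theorem 4 (One verification suffices).** *There is a bank $\mathcal B$ of $O(k^2)$ sources such that $C_n(\mathcal B,q)\le\mathcal R_n(q)+46$ for every $n\ge1$ and every full-support prior.*

The bank combines random balanced sources with sparse ones. Two sparse calls cut the chance of verifying a wrong candidate to $4/k$, which pays for reading all $k$ bits after a rejection (Appendix C).

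The protocols of Theorems 2–4 return to the sources after a rejection. Source-first protocols cannot, so their calls must leave at most $n+1$ possible worlds. With a linear bank this takes $\lceil k-\log(n+1)\rceil$ calls under every prior. A nonlinear bank has constant price only if it is very large.

**Theorem 5 (Curricula need large banks).** *Let $n\ge1$, and let $r\ge0$ be an integer. If a bank of $J$ sources has $\Delta_n^{\rm sf}(\mathcal B)\le r$, then*
$$\log(2J+2)\ge\frac{n}{2^{r+2}}\big(k-\log(n+1)-r-3\big).\tag{4}$$

The hard prior sits on $n$ random answers, and a shallow tree over a small bank cannot isolate many of them (Appendix F).

Suppose $n+1\le2^{k/3}$. Then (4) shows that constant price needs $2^{\Omega(nk)}$ sources. It also shows that every bank of size $2^{O(k)}$ has source-first price at least $\log(n+1)-O(1)$. The latter bound is tight. Comparison and equality sources find the answer in $H(q)+1$ expected calls (Dagan et al., 2017, Theorem 3.1), and $H(q)\le\mathcal R_n(q)+\log(n+1)$. That protocol never verifies. So for the best bank of size $2^{O(k)}$, verifying improves a curriculum's worst-case price by only a constant.

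## 5 Related work

**Verification with transfer.** The model, the frontier (1), and the comparison of source-first with interleaved protocols are due to Yueksel (2026). That paper shows by example that interleaving can save unboundedly many expected calls against particular sources. Its optimality results for linear banks assume a uniform prior. We optimize the bank and take the worst prior.

**Twenty questions with a fixed question set.** The closest earlier work is Dagan et al. (2017), who call $\Delta_0$ the *prolixity* of a question set. For integer $r\ge1$, they show that the smallest set achieving $H(q)+r$ under all priors on $M$ answers has between $rM^{1/r}/e$ and $2rM^{1/r}$ questions. The preprint arXiv:2612.49698 studies when a given family of queries matches the cost of coding within a constant under every prior. Neither work has a capped supply of free verifications, and Theorem 4 shows that a single one removes the $M^{1/r}$ bound. Our rule of asking balanced questions until one answer is heavy follows Dagan et al., who build on Rissanen (1973).

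**Equality testing and hashing.** Brody et al. (2014) show that the expected cost of equality testing in $r$ rounds scales as an $(r-1)$-fold iterated logarithm. We borrow the device behind such upper bounds: each stage fails just rarely enough to pay for the next. Their lower bounds restrict rounds, whereas our calls are fully adaptive and only exact equality tests are limited. Revealing hash bits until a candidate of the right probability appears is standard in interactive Slepian–Wolf coding with positive error (Tyagi et al., 2018).

**Constructions.** Our banks use small-bias sets (Naor and Naor, 1993), almost-universal hashing (Carter and Wegman, 1979), and the restricted isometry bound for random signs (Baraniuk et al., 2008), combined with Maurey's sampling argument. We include the short proofs that we need.

## 6 Limitations and conclusion

The results assume unique answers, an exact verifier, zero error and a prior known to the learner. We count calls and do not bound computation. The constants are not optimized, and the converse is informative only for large $k$. The smallest nonlinear bank of constant price is not determined: for $n=1$ its size lies between $k-1$ and $O(k^2)$. The proofs are not machine-checked.

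**Consequences for curricula.** When sources can be designed for the prior, putting them all first costs at most two calls at zero error. When one bank must serve every prior, the order decides how large the bank has to be. A learner that may return to its sources after a rejection does almost as well with $O(k^2)$ fixed tasks as with designed ones. Polynomially many linear tasks also suffice once it has $2\log^*k$ verifications. A curriculum needs exponentially many tasks.

## References

- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28, 2008.
- J. Brody, A. Chakrabarti, R. Kondapally, D. P. Woodruff and G. Yaroslavtsev. Certifying equality with limited interaction. *APPROX/RANDOM*, 2014.
- J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences* 18, 1979.
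- Y. Dagan, Y. Filmus, A. Gabizon and S. Moran. Twenty (simple) questions. *STOC*, 2017. arXiv:1611.01655.
- J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing* 22, 1993.
- J. Rissanen. Bounds for weight balanced trees. *IBM Journal of Research and Development* 17, 1973.
- H. Tyagi, P. Viswanath and S. Watanabe. Interactive communication for data exchange. *IEEE Transactions on Information Theory* 64, 2018.
- *When membership queries match the cost of coding.* Preprint, arXiv:2612.49698.
- H. Yueksel. Verification with transfer: exact information frontiers and their price in calls. arXiv:2610.12211, 2026.

---

# Appendix

**Guide to the proofs.** Proposition 1 is proved in Appendix A. Appendices B and C prove part 1 of Theorem 2, and Theorem 4. Appendix D proves part 2 of Theorem 2. Appendices E and F prove Theorems 3 and 5. Protocols stop at the first acceptance, which never increases their cost.

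## A The designed benchmark

*Lower bound in (2).* Fix a deterministic protocol that makes $L_\theta$ calls in world $\theta$. In its *coin run*, answer calls by independent fair coins and reject every verification. Halt if the history becomes impossible.

The coin run names at most $\ell$ answers, counting those verified and the one output. It names $\theta$ whenever the first $L_\theta$ coins equal the replies in world $\theta$. Taking expectations gives $\sum_\theta2^{-L_\theta}\le\ell$.

*Upper bound in (2).* Given feasible lengths, place half-open intervals of lengths $2^{-L_\theta}$ consecutively in $[0,\ell)$, longest first. Each interval is dyadic, so modulo $1$ it corresponds to a binary word $w_\theta$ of length $L_\theta$. Words from the same unit interval are prefix-free. Hence any binary string has $w_\theta$ as a prefix for at most $\ell$ answers $\theta$.

Let the $t$th source return the $t$th bit of $w_\Theta$, with arbitrary padding. After $t=0,1,\dots$ calls, verify in turn the answers whose word equals the replies so far. The true answer comes up after $L_\Theta$ calls, and at most $\ell$ answers come up by then. So once $n$ have been rejected, the next one is correct and is output unverified.

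Setting $a_\theta=2^{-L_\theta}$ gives $\mathcal R_n\le C_n^\star$. Setting $L_\theta=\lceil\log(1/a_\theta)\rceil$ gives $C_n^\star\le\mathcal R_n+1$. ∎

We also record three consequences of (1). Write $\log^+x=\max\{0,\log x\}$. Then
$$H(q)\le\mathcal R_n(q)+\log\ell,\qquad\mathcal R_m(q)\le\mathcal R_n(q)+\log\frac{n+1}{m+1}\quad(m\le n),\tag{5}$$
$$\mathbb E\log^+\frac1{\ell q_\Theta}\le\mathcal R_n(q)+1.\tag{6}$$
The first is Gibbs' inequality for $a/\ell$, and the second follows by rescaling $a$. For (6), every feasible $a$ satisfies
$$\log^+\frac1{\ell q_\theta}-\log\frac1{a_\theta}\le\log\Big(1+\frac{a_\theta}{\ell q_\theta}\Big).$$
By Jensen's inequality, the right side has mean at most $1$.

## B A protocol for balanced, confirming banks

Assume $k\ge20$, and let $\mu$ denote the current posterior. A bank is *balanced* if for every distribution $\mu$ it has a source with
$$(\mathbb E_\mu\chi)^2\le\tfrac32\|\mu\|_2^2+\tfrac1k.\tag{7}$$
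A *splitting call* is a call to such a source, made when $\max\mu<1/2$.

A bank is *$\beta$-confirming* if for every $\mu$ and every answer $y$ it has a source with
$$\mu\{x\ne y:\chi(x)=\chi(y)\}\le\beta\,\mu\{x\ne y\}.\tag{8}$$
A *confirming call for $y$* is a call to such a source.

**Lemma 6.** *Let $\mathcal B$ contain the $k$ coordinates, and let it be balanced and $\beta$-confirming with $\beta\le2/3$. Given integers $t_1,\dots,t_j\ge0$, put*
$$r_0=k,\qquad r_i=t_i+\beta^{t_i}r_{i-1}.$$
*For every prior $q$ and every $m\ge0$, some protocol with at most $m+j$ verifications is correct on the support of $q$ and has $\mathbb EQ\le\mathcal R_m(q)+r_j+39$.*

*Proof.* The protocol has three phases.

1. For $i=m+1,m,\dots,2$, make splitting calls until $\max\mu\ge1/i$, then verify a most probable answer.
2. Run stages $i=j,\dots,1$. A stage repeats the following *attempt*. Make splitting calls until some $y$ has $\mu(y)\ge1/2$. Then make up to $t_i$ confirming calls for $y$, and abandon the attempt at the first reply that differs from $\chi(y)$. If all $t_i$ replies agree, verify $y$. A rejection ends the stage.
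3. Read the $k$ coordinates.

Every splitting call and every unsuccessful attempt shrinks the support of $\mu$. So the protocol terminates, and its output is correct.

*Splitting calls are nearly one bit each.* Let $S$ count them. At such a call $b=\mathbb E_\mu\chi$ has $b^2\le3/4+1/20$, so both replies have probability in $[0.05,0.95]$. Thus $\mu(\Theta)$ is multiplied by a factor in $[1/0.95,20]$. No other step decreases $\mu(\Theta)$. On every run, therefore,
$$\sum_{\text{splitting calls}}\mu(\Theta)\le\frac{1/2}{1-0.95}=10,\qquad S\le14\log\frac1{q_\Theta},$$
where $\mu$ is taken just before each call.

Let $G$ be the total increase of $\log\mu(\Theta)$ at splitting calls. Given the history, one such call contributes $h_2(\frac{1+b}2)\ge1-b^2$ to $G$ in expectation, where $h_2$ is the binary entropy. Also, $\|\mu\|_2^2$ is the conditional mean of $\mu(\Theta)$. By (7) and $H(q)\le k$,
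$$\mathbb ES\le\mathbb EG+\tfrac32\cdot10+\tfrac1k\cdot14H(q)\le\mathbb EG+29.\tag{9}$$

*Bounding $G$.* Let $I$ be the value of $i$ at which phase 1 accepts, with $I=1$ if it does not. Step $i$ accepts with conditional probability at least $1/i$, so $\mathbb P(I\le i)\le i/(m+1)$. Hence
$$\mathbb E\log I\ge\frac{\log((m+1)!)}{m+1}\ge\log(m+1)-\log e.$$
Every splitting call is made while $\mu(\Theta)<1/I$. It follows that
$$G\le\log^+\frac{20}{Iq_\Theta}\le\log^+\frac1{(m+1)q_\Theta}+\log\frac{20(m+1)}I.$$
By (6), $\mathbb EG\le\mathcal R_m(q)+1+\log(20e)\le\mathcal R_m(q)+7$. With (9), this gives $\mathbb ES\le\mathcal R_m(q)+36$.

*The other calls.* Call an attempt *false* if $y\ne\Theta$. When $y$ is chosen, the attempt is true with conditional probability at least $1/2$, and a true attempt ends the protocol. So from the start of any stage, the expected number of false attempts is at most $1$.

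Given that an attempt is false, (8) shows that each confirming call agrees with $y$ with conditional probability at most $\beta$. The attempt therefore makes at most $1/(1-\beta)\le3$ confirming calls in expectation. In stage $i$ it reaches its verification with probability at most $\beta^{t_i}$. Thus false attempts cost at most $3$ expected confirming calls in total. Once entered, stage $i$ ends in a rejection with probability at most $\beta^{t_i}$.

The only calls not yet counted are the $t_i$ confirming calls of a true attempt and the $k$ calls of phase 3. By induction on $i$, their expected number given entry to stage $i$ is at most $r_i$. Adding the three contributions proves the lemma. ∎

## C The two banks

For $k<20$, reading the coordinates proves both upper bounds. Assume $k\ge20$.

### C.1 Proof of part 1 of Theorem 2

A list of parities is *$\epsilon$-biased* if, for every $x\ne0$, the average of $\chi(x)$ over the list lies in $[-\epsilon,\epsilon]$. By Hoeffding's inequality, a list of $\lceil2k/\epsilon^2\rceil$ random parities fails this test with probability at most $2^k\cdot2e^{-k}<1$.

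Take $\epsilon=1/k$ and add the coordinates, for at most $3k^3$ sources. Averaging over the list gives
$$\operatorname{avg}_\chi(\mathbb E_\mu\chi)^2=\sum_{x,y}\mu(x)\mu(y)\operatorname{avg}_\chi\chi(x+y)\le\|\mu\|_2^2+\tfrac1k,$$
so the bank is balanced. Two distinct answers agree on at most a fraction $\beta=(1+1/k)/2$ of the list, so the bank is $\beta$-confirming.

Let $j=\min\{n,k^*\}$. For $1\le i\le j$ put $t_i=\lceil\lambda_i\rceil+3\le k$. Then
$$\beta^{t_i}\le e\,2^{-t_i}\le\frac1{2\lambda_{i-1}}.$$
Since $\lambda_{i-1}>1$, induction gives
$$r_i\le\lambda_i+4+\frac{\lambda_{i-1}+9}{2\lambda_{i-1}}\le\lambda_i+9.$$
Lemma 6 with $m=n-j$, followed by (5), gives $\mathbb EQ\le\mathcal R_n(q)+\Lambda(k,n)+48$. ∎

### C.2 Proof of Theorem 4

*Balanced sources.* Choose $J=32k^2$ independent, uniformly random sign functions. For a real unit vector $z$, the sum $\xi=\sum_xz_x\chi(x)$ satisfies $\mathbb Ee^{u\xi}\le e^{u^2/2}$. Averaging over a Gaussian $u$ of variance $1/3$ gives $\mathbb Ee^{\xi^2/6}\le\sqrt{3/2}$. So the average of $\xi^2$ over the $J$ sources exceeds $3/2$ with probability at most
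$$\big(\sqrt{3/2}\,e^{-1/4}\big)^J\le e^{-J/22}.$$

There are at most $2^{2k^2}$ empirical distributions $\hat\mu$ of $2k$ points. By a union bound, some choice of sources has $\operatorname{avg}_\chi(\mathbb E_{\hat\mu}\chi)^2\le\frac32\|\hat\mu\|_2^2$ for all of them. For general $\mu$, draw the $2k$ points independently from $\mu$. Jensen's inequality gives
$$\operatorname{avg}_\chi(\mathbb E_\mu\chi)^2\le\tfrac32\,\mathbb E\|\hat\mu\|_2^2\le\tfrac32\Big(\|\mu\|_2^2+\frac1{2k}\Big),$$
which implies (7).

*Confirming sources.* Let $s=\lceil\sqrt k\rceil$, and choose $5ks$ independent random maps $f:\mathbb F_2^k\to\{1,\dots,s\}$. By the Chernoff bound, a given pair of distinct answers collides under more than $10k$ of them with probability at most $e^{-5k/3}<4^{-k}$. So some choice makes every pair collide under at most a fraction $2/s$ of the maps.

Add the $5ks^2=O(k^2)$ sources that test whether $f(\Theta)=a$, for each map $f$ and value $a$. Averaging over $f$ with $a=f(y)$ gives (8) with $\beta=2/s$.

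Finally, add the coordinates. Apply Lemma 6 with $j=1$, $t_1=2$ and $m=n-1$. Then $r_1\le2+(4/k)k=6$, so
$$\mathbb EQ\le\mathcal R_{n-1}(q)+45\le\mathcal R_n(q)+46.\qquad∎$$

## D The converse for linear banks

We may allow every parity. We may also take the protocol to be deterministic and never to call a parity in the span of its earlier calls. Call such a protocol *reduced*. After $d$ calls and no acceptance, the possible worlds form an affine subspace of codimension $d$ with the rejected answers removed.

Let $d(y)$ be the number of calls in world $y$. Define the *level* $\nu(y)$ to be $j\in\{1,\dots,n\}$ if $y$ is accepted at verification number $n-j+1$. Put $\nu(y)=0$ if $y$ is output unverified. Write $T_j=\mathbb P(\nu(\Theta)<j)$.

**Lemma 7.** *There is $k_0$ such that the following holds for $k\ge k_0$ and $1\le n\le k$. With $g=\lfloor\sqrt k/3\rfloor$, some prior $q$ satisfies*
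$$C_n^\star(q)\le H(q)-\log\ell+2^{-g},\tag{10}$$
*and every reduced protocol satisfies*
$$\mathbb EQ-C_n^\star(q)\ge\log\ell+x_n-5+\sum_{j=1}^n\big(x_{j-1}-x_j-2^{x_j}\big)T_j\tag{11}$$
*for $x_0=k/2$ and all reals $x_1,\dots,x_n\le\log k$.*

*Proof.* All $o(1)$ terms below are uniform in $n$, the protocol and the $x_j$.

*The prior.* We choose disjoint sets $B_1,\dots,B_g$ with $|B_i|=\ell2^{2gi}$ such that
$$|F\cap B_i|\ge\tfrac12|B_i|2^{-d}\quad\text{for every affine }F\text{ of codimension }d\le2gi-g.\tag{12}$$
To obtain them, draw all the points independently and uniformly. For large $k$ there are at most $2\ell2^{2k/9}\le2^{k/4}$ points, so they are distinct with probability $1-o(1)$. For given $F$ and $i$, the count in (12) has mean at least $2^g$. It falls below half its mean with probability at most $e^{-2^g/8}$. There are at most $g2^{k(k+1)}$ pairs $(F,i)$, so a union bound applies.

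Give $B_i$ total mass $w_i=2^{-i}$ for $i<g$, and give $B_g$ mass $w_g=2^{-(g-1)}$. Spread each mass uniformly over its set. For $i<g$ we then have $\sum_{i'>i}w_{i'}=2^{-i}$. Writing $i(y)$ for the index of the set containing $y$,
$$H(q)=\mathbb E\log|B_{i(\Theta)}|+H(w)\le\mathbb E\log|B_{i(\Theta)}|+2.\tag{13}$$

On the support, the lengths $\log(1/(\ell q_y))$ are nonnegative integers with Kraft sum $\ell$. Increase one of them by $1$, and use the freed weight to give finite lengths to the other worlds. Proposition 1 then gives (10).

*Surplus calls.* For $y\in B_i$ put
$$z(y)=d(y)-\log|B_i|+2\quad(i<g),\qquad z(y)=k\quad(i=g).$$
The set $B_g$ has mass $2^{1-g}=o(1/k)$. So (10) and (13) give
$$\mathbb EQ-C_n^\star(q)\ge\log\ell+\mathbb Ez(\Theta)-4-o(1).\tag{14}$$

If $\nu(y)=0$, the final affine subspace has at most $\ell$ points, because the output must be correct in every world. Then $d(y)\ge k-\log\ell$. Since $|B_i|\le2^{k/4}$, for large $k$ we get
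$$z(y)\ge k/2=x_0\quad\text{whenever }\nu(y)=0.\tag{15}$$

*Early verification pushes mass to lower levels.* Let $y\in B_i$ have level $j\ge1$. Let $F_y$ be the affine subspace at the moment $y$ is verified in world $y$. Let $E_y$ consist of the at most $n$ answers verified up to then, including $y$.

Every world in $F_y\setminus E_y$ follows the same run and rejects $y$ at verification number $n-j+1$. Such a world has level below $j$. A run has at most one verification with that number, so the sets $F_y\setminus E_y$ are disjoint as $y$ ranges over level $j$.

Suppose first that $i<g$ and $d(y)\le2gi+g$. Then (12) applies to $F_y$ and every $B_{i'}$ with $i'>i$. Since $|B_{i'}|2^{-d(y)}\ge\ell2^g\ge4n$, at least $\frac14|B_{i'}|2^{-d(y)}$ points of $B_{i'}$ lie in $F_y\setminus E_y$. Hence
$$q(F_y\setminus E_y)\ge2^{-d(y)-2}\sum_{i'>i}w_{i'}=2^{-i-d(y)-2}=q_y2^{-z(y)}.$$
For every other $y$ in the support, $2^{-z(y)}\le\ell2^{-g}$. Summing over the worlds of level $j$ gives
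$$\mathbb E\big[2^{-z(\Theta)}\mathbf 1\{\nu(\Theta)=j\}\big]\le T_j+\ell2^{-g}.\tag{16}$$

*Telescoping.* Since $u\le2^u$ for all real $u$, we have $z\ge x_j-2^{x_j}2^{-z}$. Use this on each level $j\ge1$, and use (15) on level $0$. By (16),
$$\mathbb Ez(\Theta)\ge\mathbb Ex_{\nu(\Theta)}-\sum_{j=1}^n2^{x_j}T_j-nk\ell2^{-g}.$$
The last term is $o(1)$, and
$$\mathbb Ex_{\nu(\Theta)}=x_n+\sum_{j=1}^n(x_{j-1}-x_j)T_j.$$
Substituting into (14) proves (11). ∎

*Proof of part 2 of Theorem 2.* For $n=0$, every world needs $k$ calls, while $C_0^\star=1$ at a point mass. So $\Delta_0\ge\Lambda(k,0)-1$. If $k<k_0$ or $n\ge2k^*$, then $\Lambda(k,n)$ is bounded by an absolute constant, and $\Delta_n\ge0$ suffices.

In the remaining case, apply Lemma 7 with
$$x_j=\lambda_j-2\quad(1\le j\le k^*),\qquad x_j=-2-\log(j-k^*+1)\quad(j>k^*).\tag{17}$$
Every coefficient $x_{j-1}-x_j-2^{x_j}$ is nonnegative:

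- For $j=1$ it equals $k/4-\log(k/4)$.
- For $2\le j\le k^*$ it equals $\frac34\lambda_{j-1}-\log\lambda_{j-1}$.
- For $j=k^*+i$ with $i\ge1$ it is at least $\log(1+1/i)-1/(4(i+1))$. The case $i=1$ uses $\lambda_{k^*}>0$.

Because $\lambda_{k^*}\le1$, we also have $\log\ell+x_n\ge\Lambda(k,n)-3$. Now (11) gives $\Delta_n\ge\Lambda(k,n)-8$. ∎

## E The threshold for a vanishing price

### E.1 Achievability

Let $n/k^*\to\infty$. Take an $\epsilon$-biased list with $\epsilon=k^{-2}$ and add the coordinates, for at most $3k^5$ sources. Fix an integer $D\ge1$ and a full-support prior. We show that $\mathbb EQ\le C_n^\star(q)+1/D+o(1)$, uniformly in $q$.

*Lengths with slack.* Start from optimal lengths in (2), with Kraft sum $K_0\le\ell$. Assign the answers one at a time to whichever of $D$ classes currently has the least Kraft weight. Each answer has weight at most $1$, so every class ends with weight at least $K_0/D-1$.

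Some class has probability at most $1/D$. Add $1$ to the lengths in that class. Then truncate all lengths at $k$, which adds at most $1$ to the Kraft sum. The new lengths satisfy
$$L_y\le k,\qquad\mathbb EL_\Theta\le C_n^\star(q)+\frac1D,\qquad\sum_y2^{-L_y}\le\ell\Big(1-\frac1{2D}\Big)+2.\tag{18}$$

*Protocol.* Reserve $n'=\lfloor\ell/(4D)\rfloor$ verifications. Call independent, uniformly random parities from the list. After $t=0,1,\dots$ calls, verify in turn every answer $y$ with $L_y=t$ that agrees with all replies so far.

If $n-n'$ verifications are rejected, declare *overflow*. Then run the protocol of Appendix C.1 on the current posterior $\mu$, using the reserve. For large $k$ we have $n'\ge2k^*$, so $\Lambda(k,n')\le2$. This last part therefore costs at most $\mathcal R_{n'}(\mu)+50$ expected calls.

*Overflow is rare.* Condition on $\Theta=\theta$, and draw $k$ parities in advance. Let $X$ count the answers $y\ne\theta$ that agree with $\theta$ on the first $L_y$ of them. Put $K=\sum_{y\ne\theta}2^{-L_y}$.

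One such $y$ survives one parity with probability in $[\frac{1-\epsilon}2,\frac{1+\epsilon}2]$. Two distinct ones both survive with probability at most $\frac{1+3\epsilon}4$. Since $L_y\le k$,
$$\mathbb EX\ge(1-\epsilon)^kK,\qquad\mathbb EX^2\le(1+3\epsilon)^k(K+K^2).$$
Thus $\mathbb E(X-K)^2=O(\ell+\ell^2/k)$. Overflow requires $X\ge n-n'$, and (18) gives $n-n'-K\ge\ell/(4D)-3$. By Markov's inequality, the overflow probability $\pi$ is $O(D^2/\ell+D^2/k)=o(1)$.

*Overflow is cheap.* Let $\tau\le k$ be the number of calls made before acceptance or overflow. At overflow, every answer that is still possible has $L_y\ge\tau$. Let $Y$ be the sum of $2^{\tau-L_y}$ over these answers. Taking $a_y=2^{\tau-L_y}/(1+Y/n')$ for them in (1) gives
$$\tau+\mathcal R_{n'}(\mu)\le\mathbb E_\mu L+\log(1+Y/n').$$

Given $\Theta=\theta$, the process
$$(1+\epsilon)^{-t}\sum_{y\ne\theta}2^{t-L_y}\,\mathbf 1\{y\text{ agrees with the first }t\text{ replies}\}$$
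is a nonnegative supermartingale that starts at $K\le\ell$. The term of $\theta$ itself in $Y$ is at most $1$. Optional stopping therefore gives $\mathbb E[Y\,\mathbf 1\{\text{overflow}\}]\le3\ell$.

Without overflow, $Q=L_\Theta$. By Jensen's inequality,
$$\mathbb EQ\le\mathbb EL_\Theta+\pi\Big(50+\log\Big(1+\frac{3\ell}{n'\pi}\Big)\Big)\le C_n^\star(q)+\frac1D+o(1).$$
Since $D$ was arbitrary and the bank does not depend on it, $\Delta_n\to0$.

### E.2 Converse

Suppose that $\Delta_n\to0$ while $n\le Ak^*$ along a subsequence, for some constant $A\ge1$. Over $n\le k^*$, the quantity $\Lambda(k,n)=\lambda_n+\log\ell$ tends to infinity uniformly. By Theorem 2 we may therefore assume $k^*<n\le Ak^*$.

Take the prior of Lemma 7 and an optimal reduced protocol. Let $T=T_{k^*+1}=\mathbb P(\nu(\Theta)\le k^*)$. We derive two incompatible estimates of $T$.

First, keep (17) for $j\le k^*$, but put $x_j=-2-\log(\ell+j-k^*)$ for $j>k^*$. All coefficients in (11) remain nonnegative. The coefficient of $T$ is at least $\log\ell$, and $x_n\ge-3-\log\ell$. Hence
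$$\mathbb EQ-C_n^\star(q)\ge T\log\ell-8.$$
Since $\ell\to\infty$, this forces $T\to0$.

Second, the coin run of Appendix A has at most one verification with a given number, and at most one output. So $\sum_{y:\nu(y)=j}2^{-d(y)}\le1$ for each level $j$. Gibbs' inequality on each level gives
$$\mathbb EQ\ge H(\Theta\mid\nu(\Theta))=H(q)-H(\nu(\Theta)).$$
With (10), this yields $\log\ell-H(\nu(\Theta))\to0$. By Pinsker's inequality, the law of $\nu(\Theta)$ approaches the uniform law on $\{0,\dots,n\}$ in total variation. Hence
$$T\ge\frac{k^*+1}{\ell}-o(1)\ge\frac1A-o(1),$$
which contradicts $T\to0$. ∎

## F Source-first protocols

Put $\sigma=k-\log\ell-r-3$, and suppose that (4) fails. Then $\sigma>0$ and
$$n2^{-r-1}\sigma>2\log(J+1)+2.\tag{19}$$

The calls of a source-first protocol form a decision tree in which every leaf contains at most $\ell$ worlds. For $0\le d\le r$, let $A_d$ be the set of worlds in which it makes at most $d$ calls. Then $|A_d|\le2^d\ell$. This set is determined by the nodes of depth at most $d$, each labelled by a source or by "stop". Over all protocols, there are therefore at most $(J+1)^{2^{d+1}}$ possible sets $A_d$.

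Let $q$ be the empirical distribution of $n$ independent uniform answers. Proposition 1 gives $C_n^\star(q)=0$. Put $\alpha_d=2^{d-r-1}$. For a fixed set $A_d$, the Chernoff bound gives
$$\mathbb P\big(q(A_d)\ge\alpha_d\big)\le\Big(\frac{e\,2^{d-k}\ell}{\alpha_d}\Big)^{\alpha_dn}\le2^{-\alpha_dn\sigma}.$$
By (19), the union bound over all $d$ and all sets $A_d$ is at most $\sum_{d\ge0}2^{-2^{d+1}}<1$.

Hence some $q$ has $q(A_d)<\alpha_d$ for every source-first protocol and every $d\le r$. Under this prior, every source-first protocol has
$$\mathbb EQ\ge\sum_{d=0}^r\big(1-q(A_d)\big)>r+1-\sum_{d=0}^r\alpha_d>r.$$
So $\Delta_n^{\rm sf}(\mathcal B)>r$, which proves Theorem 5. ∎
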